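# The Proving Power of Products of Additive Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a hypersafety property has *some* product program with *some* proof in linear integer arithmetic, with no bound on either. We answer this for *additive recursions*: procedures with one recursive call, whose calls and returns add parameter-dependent but unchanging vectors to the state under conjunctive linear guards. Multiplication and division by repeated addition are examples. For any number of such runs and any Presburger specification, a syntactic reduction with a linear proof exists if and only if the property holds in every *weak ring*. A weak ring is a model of Presburger arithmetic with a distributive, unital, order-preserving product that need not be commutative or associative. Finite unions of nested lockstep phases always suffice, and the existence of a product and a proof is *decidable*, although the truth of the same properties is not. We also show that two of the restrictions matter. For one function of quadratic growth, Hilbert's tenth problem over $\mathbb Q$ reduces to the existence of a well-nested product with a linear proof. And a data-dependent alignment of additive recursions proves the irrationality of the golden ratio, which no syntactic reduction does.

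## 1 Introduction

A $k$-safety property [9] constrains $k$ runs of a program at once. Self-composition [4] turns it into a safety property of one program that executes the runs in sequence, and a *product program* [3] interleaves them instead. The benefit of interleaving is a simpler proof: a good alignment may need only linear integer arithmetic (LIA), even when each run computes a nonlinear function.

Cheng and Farzan [7] construct such products for recursive programs. They view a product as a *reduction*, a set of interleavings that represents every tuple of syntactic runs. Let $\mathtt{mult}(a,b)$ add up $a$ copies of $b$, and let $\mathtt{div}(n,d)$ count how often $d\ge1$ can be subtracted from $n$. Their two building blocks, parametric lockstep and nested concatenation, give linear proofs of properties such as

$$\mathtt{div}(n,d)+\mathtt{div}(n',d)\le \mathtt{div}(n+n',d) \tag{distributivity}$$

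over the naturals. They also report, without proof, that none of their reductions helps with

$$\mathtt{mult}(m,n)=\mathtt{mult}(n,m). \tag{commutativity}$$

When a product fails, the user cannot tell whether to try other speeds, add copies, split into cases, or give up. Existing algorithms decide whether an alignment exists for a *given* set of assertions [12, 22], so a negative answer says nothing about other assertions. This motivates our research question: *which properties have a linear proof under some alignment, and can one recognize them?*

Consider how one proves (distributivity) on paper. From $q\cdot d\le n$ and $q'\cdot d\le n'$ one gets $(q+q')\cdot d\le n+n'$, and monotonicity finishes the argument. The left factor is always a number of calls, and the right factor is always an amount added per call. The two never exchange roles. Nested concatenation splits the left factor, lockstep splits the right one, and changing speeds moves a constant between them.

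Our key contribution is that, for additive recursions, this is *all* that reductions can do. Some reduction has a linear proof exactly when the property holds in every weak ring, that is, when it follows from Presburger arithmetic and the distributive, unit and order laws (Theorem 3.7). The negative direction covers arbitrary reductions, including ill-nested and non-computable ones. The positive direction needs only nested lockstep phases. It follows that neither commutativity nor associativity of $\mathtt{mult}$ is provable, and that case splits and extra copies never help.

Our second contribution is an algorithm that either returns a product with a linear proof or reports that none exists (Theorem 4.4). The truth of these properties is undecidable, since copies of $\mathtt{mult}$ can express any Diophantine equation. To our knowledge, this is the first decision procedure for the joint, unbounded search for a reduction and an LIA proof on a class of programs with an undecidable verification problem.

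Section 5 shows what changes outside this setting. An auxiliary function of quadratic growth recovers commutativity, quadratic growth makes the search as hard as Hilbert's tenth problem over $\mathbb Q$, and data-dependent alignments can carry out an infinite descent. All proofs are in Appendix A.

## 2 Background

### 2.1 Linear Arithmetic

LIA is the first-order theory of $(\mathbb Z,0,1,+,<)$. It is decidable, and its quantifiers can be eliminated in favour of congruences. Its models are the *$\mathbb Z$-groups*: ordered abelian groups with least positive element $1$ and with division with remainder by every positive integer. An element that is not an ordinary integer is *infinite*.

An LIA sentence true in $\mathbb Z$ holds in every $\mathbb Z$-group. We call this *transfer*; in particular, it gives induction for LIA formulas with parameters. Every LIA-definable subset of $\mathbb N^k$ is effectively a finite union of *linear sets* $u+\mathbb Nw_1+\dots+\mathbb Nw_h$ [14].

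### 2.2 Additive Recursions and Reductions

An *additive step* is a relation $\{(x,x+\delta(x)) : G(x)\}$ on integer vectors. The guard $G$ is a conjunction of linear inequalities, and the increment $\delta$ is an integer affine map with $\delta(x+\delta(x))=\delta(x)$ for all $x$. Thus the increment may depend on the state, but the step does not change it.

**Definition 2.1 (Additive Recursion).** An *additive recursion* has a call letter $c$, an internal letter $e$, a return letter $r$, and syntactic runs $\{c^Ter^T:T\in\mathbb N\}$. The semantics $[\![c]\!]$ is an additive step with guard $G$ and increment $\delta$, and $[\![r]\!]$ is one with guard $H$ and increment $\varepsilon$. The base case $[\![e]\!]$ is any LIA relation.

| | $c$ | $e$ | $r$ |
|---|---|---|---|
| $\mathtt{div}$ | $n\ge d;\ n:=n-d$ | $n<d;\ q:=0$ | $q:=q+1$ |
| $\mathtt{mult}$ | $a\ge1;\ a:=a-1$ | $a=0;\ p:=0$ | $p:=p+b$ |

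We use one global state in place of stack frames. Restoring an argument on return amounts to subtracting its increment, which can be made part of $r$. Loops are the case where $r$ does nothing.

An *instance* consists of $k$ additive recursions with disjoint letters and variables, and an LIA specification $\Phi(x,x')$ relating their joint initial and final states. Every interleaving has a *depth vector* $T\in\mathbb N^k$, and two interleavings are equivalent under commutativity exactly when their depth vectors agree. A *reduction* is therefore any set of interleavings in which every depth vector occurs.

### 2.3 Linear Proofs

**Definition 2.2 (Linear Proof).** A *linear proof* is a context-free grammar $\Gamma$ over the letters, with an LIA *summary* $S_X(x,x')$ for each nonterminal, such that:

- every production $X\to Y_1\cdots Y_m$ satisfies $S_{Y_1};\dots;S_{Y_m}\subseteq S_X$, where $S_a=[\![a]\!]$ for letters;
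- every start symbol $X$ satisfies $S_X\subseteq\Phi$.

An instance is *provable* if some reduction is contained in the language of some linear proof.

For a visibly pushdown grammar (VPG), this is an LIA solution of the Horn clause encoding in [7]. Assertion-based proofs are also covered. A well-matched segment between two annotated states receives the summary "if the first assertion holds before, then the second holds after."

## 3 Provability and Weak Rings

### 3.1 Phased Lockstep Reductions

For $w\in\mathbb N^k$, let $\mathsf{down}(w)=c_1^{w_1}\cdots c_k^{w_k}$ and $\mathsf{up}(w)=r_k^{w_k}\cdots r_1^{w_1}$.

**Definition 3.1 (Phased Lockstep).** The *scheme* with base $u\in\mathbb N^k$ and speeds $w_1,\dots,w_h\in\mathbb N^k$ is the grammar
$$X_0\to \mathsf{down}(u)\,X_1\,\mathsf{up}(u),\qquad X_j\to \mathsf{down}(w_j)\,X_j\,\mathsf{up}(w_j)\mid X_{j+1},\qquad X_{h+1}\to e_1\cdots e_k,$$
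where $1\le j\le h$. Its depth vectors form the linear set $u+\sum_j\mathbb Nw_j$. A *phased lockstep reduction* is a finite union of schemes whose linear sets cover $\mathbb N^k$.

Each phase is a lockstep at fixed speeds, nested inside the previous phase. These reductions are *well-nested*: a return always matches a call of the same component. Splitting right-hand sides and removing unit rules turns them into well-matched VPGs and preserves linear proofs. They are therefore single-stack product programs in the sense of [7].

### 3.2 Executions over Weak Rings

**Definition 3.2 (Weak Ring).** A *weak ring* is a $\mathbb Z$-group with a product that is additive in each argument, has $1$ as a two-sided unit, and satisfies $a\cdot b\ge0$ for $a,b\ge0$. It is *Euclidean* if for all $a$ and all $d>0$ there is $c$ with $c\cdot d\le a<(c+1)\cdot d$.

Over a weak ring, $T$ calls should add $T\cdot\delta$ to the state. We collect all such products in a *table* $Z$ with rows $Z_0,\dots,Z_k$. Column $0$ holds $(1,T_1,\dots,T_k)$, and row $0$ holds $1$ followed by the entries of all increments. Write $Z_i^\delta$ and $Z_i^\varepsilon$ for the parts of row $i$ in the columns of component $i$'s own increments.

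Let $\mathsf{Run}(Z,x,x')$ be the LIA formula stating that there are states $y,y'$ with the following properties. Writing $\delta_i=\delta_i(x_i)$ and $\varepsilon_i=\varepsilon_i(y_i')$, we have $Z_0=(1,\delta_1,\varepsilon_1,\dots,\delta_k,\varepsilon_k)$, and for each $i$:

- **(R1)** $T_i\ge0$, $\ y_i=x_i+Z_i^\delta$, $\ [\![e_i]\!](y_i,y_i')$, $\ x_i'=y_i'+Z_i^\varepsilon$, and $\varepsilon_i(x_i')=\varepsilon_i$.
- **(R2)** If $T_i=0$, then $x_i=y_i$ and $y_i'=x_i'$.
- **(R3)** If $T_i>0$, then $G_i(x_i)$, $G_i(y_i-\delta_i)$, $H_i(y_i')$ and $H_i(x_i'-\varepsilon_i)$.

Put $\mathsf{Bad}=\mathsf{Run}\wedge\neg\Phi$. A *counterexample over a weak ring* is a solution of $\mathsf{Bad}$ in it with $Z_{is}=Z_{i0}\cdot Z_{0s}$ for all $i,s$. Guards are convex, so it is enough to test them at the first and last steps. Counterexamples over $\mathbb Z$ are thus exactly the executions that violate $\Phi$.

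LIA cannot express that $Z$ is a multiplication table, but it can express consequences of this. For rational vectors $\ell,b$, put
$$\alpha(\ell)=\sum_i\ell_iZ_{i0},\qquad \beta(b)=\sum_sb_sZ_{0s},\qquad \langle\ell,b\rangle=\sum_{i,s}\ell_ib_sZ_{is}.$$

**Definition 3.3 (Consistent Table).** For $N\ge1$, the LIA formula $\mathsf{Con}_N(Z)$ states that:

- $\alpha(\ell)\ge0$ and $\beta(b)\ge0$ imply $\langle\ell,b\rangle\ge0$, for all integer vectors $\ell,b$ with entries in $[-N,N]$;
- $Z_{i0}\equiv\rho\pmod q$ implies $Z_{is}\equiv\rho Z_{0s}\pmod q$, for all $i,s$ and $0\le\rho<q\le N$.

A table is *consistent* if it satisfies every $\mathsf{Con}_N$.

Every multiplication table over a weak ring is consistent.

### 3.3 The Characterization

The first step is to show that any finite amount of consistency can be enforced by a *single* reduction. This is not evident, since different sign conditions call for different alignments and each run is executed only once. We use phases fine enough to respect all the conditions at the same time.

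**Lemma 3.4 (Completeness of Phased Lockstep).** *If $\mathsf{Bad}\wedge\mathsf{Con}_N$ has no integer solution, then one can compute a phased lockstep reduction together with summaries that make its grammar a linear proof.*

The second step completes a consistent table to an entire ring.

**Lemma 3.5 (Extension).** *If $\mathsf{Bad}\wedge\mathsf{Con}_N$ has an integer solution for every $N$, then there is a counterexample over a Euclidean weak ring.*

The third step replays a linear proof along that counterexample, whose depths may be infinite. Division locates the moments at which a summary could change its truth value.

**Lemma 3.6 (Soundness over Weak Rings).** *A provable instance has no counterexample over a Euclidean weak ring.*

**Theorem 3.7 (Power of Reductions).** *For every instance of additive recursions, the following are equivalent.*

1. *Some reduction has a linear proof.*
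2. *The grammar of some phased lockstep reduction carries a linear proof.*
3. *There is no counterexample over any weak ring.*
4. *For some $N$, the formula $\mathsf{Bad}\wedge\mathsf{Con}_N$ has no integer solution.*

### 3.4 Consequences

The two distributive laws of $\mathtt{mult}$ are benchmarks 31 and 32 of [7], where they are paired with nested concatenation and lockstep. Theorem 3.7 gives a reason why these two building blocks go so far: apart from the unit and order laws, no other principle about multiplication is available to any reduction of additive recursions.

The theorem also shows that several natural strengthenings of the method add nothing.

**Corollary 3.8 (Elimination of Lemmas).** *Extend an instance by finitely many runs of $\mathtt{mult}$ whose arguments are LIA-definable functions of earlier values, with nonnegative first argument. Suppose $\Phi$ follows in LIA from finitely many provable specifications, each about a tuple of these runs, with repetitions allowed. Then $\Phi$ is provable for the original components alone. In particular, a finite LIA case split on the data never helps.*

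An identity between terms built from $0,1,+,\mathtt{mult}$ and variables over $\mathbb N$ is an instance with one component for each occurrence of $\mathtt{mult}$.

**Corollary 3.9 (Provable Identities).** *Such an identity is provable if and only if it holds in the free unital nonassociative ring. In particular, neither commutativity nor associativity of $\mathtt{mult}$ is provable.*

## 4 Deciding Provability

Condition 4 of Theorem 3.7 gives a search that terminates on provable instances. For the other instances we need a finite description of a counterexample with infinite entries. We describe only which linear combinations of the entries have the same order of magnitude. Consistency then splits into a linear, a $p$-adic and a real condition.

Let $V$ be the $\mathbb Q$-space of linear forms in the free variables of $\mathsf{Bad}$, and let $\mathbf 1$ be the form $Z_{00}$. We regard $\alpha(\ell)$, $\beta(b)$ and $\langle\ell,b\rangle$ as elements of $V$. Using $Z_{00}=1$, write $\mathsf{Bad}$ as a disjunction of conjunctions of conditions $f\ge0$ and $q\mid f$, with integer forms $f\in V$.

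**Definition 4.1 (Realizable Shape).** A *shape* consists of one disjunct and a chain of subspaces $V_{-1}\subsetneq V_0\subsetneq\dots\subsetneq V_h=V$ with $V_0=V_{-1}\oplus\mathbb Q\mathbf 1$. Put $A_j=\alpha^{-1}(V_j)$ and $B_j=\beta^{-1}(V_j)$. The shape is *realizable* if the following hold.

- **(S1)** $\langle\ell,b\rangle\in V_{-1}$ whenever $\ell\in A_{-1}$ or $b\in B_{-1}$.
- **(S2)** There is a point $\zeta$ over $\widehat{\mathbb Z}=\prod_p\mathbb Z_p$ at which $Z_{00}=1$, the integer forms in $V_{-1}$ vanish, the divisibility conditions of the disjunct hold, and $Z_{is}=Z_{i0}Z_{0s}$ for all $i,s$.
- **(S3)** There are $\mathbb Q$-linear maps $\lambda_j:V_j\to\mathbb R$ for $0\le j\le h$, with $\ker\lambda_j=V_{j-1}$ and $\lambda_0(\mathbf 1)=1$, such that:
  - (i) if $f\ge0$ occurs in the disjunct and $f\in V_j\setminus V_{j-1}$, then $\lambda_j(f)>0$;
  - (ii) whenever $A_i\ne A_{i-1}$ and $B_j\neq B_{j-1}$, there are $l\ge0$ and a real $\kappa>0$ such that, for all $\ell\in A_i$ and $b\in B_j$,
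$$\langle\ell,b\rangle\in V_l\qquad\text{and}\qquad\lambda_l\langle\ell,b\rangle=\kappa\,\lambda_i(\alpha(\ell))\,\lambda_j(\beta(b)).$$

Intuitively, (ii) says that leading coefficients multiply like real numbers. The lower-order terms are left free, and this freedom is what the missing ring laws provide.

**Lemma 4.2.** *An instance is unprovable if and only if it has a realizable shape.*

**Lemma 4.3.** *It is decidable whether a given shape is realizable.*

**Theorem 4.4 (Decidability of Provability).** *There is an algorithm that, given an instance of additive recursions, either returns a well-nested visibly pushdown reduction with a linear proof, or correctly reports that no reduction has a linear proof. In contrast, it is undecidable whether such an instance satisfies its specification.*

## 5 Beyond Additive Recursions and Syntactic Reductions

### 5.1 Quadratic Growth

Reductions and linear proofs make sense for arbitrary affine updates. Consider two functions whose returns have increments that grow linearly.

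| | $c$ | $e$ | $r$ |
|---|---|---|---|
| $\mathtt{tri}$ | $a\ge1;\ a:=a-1$ | $a=0;\ (p,s):=(0,0)$ | $(p,s):=(p+b,\ s+p)$ |
| $\mathtt{sq}$ | $a\ge1;\ a:=a-1$ | $a=0$ | $(t,p,s):=(t+1,\ p+n,\ s+2t+1)$ |

The first returns $s=\mathtt{tri}(a,b)=\binom a2b$. Used as an auxiliary function, it supplies the missing ring laws, so Corollary 3.8 does not extend to it.

**Proposition 5.1 (Recovering the Ring Laws).** *For $m,n\ge0$, the 5-safety property*
$$\mathtt{tri}(m+n,b)=\mathtt{tri}(m,b)+\mathtt{tri}(n,b)+\mathtt{mult}(n,\mathtt{mult}(m,b))$$
*has a phased lockstep reduction with a linear proof. Finitely many instances of it and of $\mathtt{mult}(m,1)=m$ imply commutativity and associativity of $\mathtt{mult}$ on $\mathbb N$.*

Quadratic growth also makes the search hard, because the right speeds can encode a rational point on a variety.

**Theorem 5.2 (Hardness at Quadratic Growth).** *From an integer polynomial $F$ one can compute a valid specification for finitely many copies of $\mathtt{sq}$ such that the following are equivalent:*

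- *$F$ has a rational zero;*
- *some well-matched VPG that generates a well-nested reduction carries a linear proof.*

Recent preprints prove that the existence of a rational zero is undecidable [20, 6]. Given that result, the existence of such a product is undecidable even for valid properties of $\mathtt{sq}$. Nothing else in this paper depends on those preprints.

### 5.2 Semantic Alignments

A *composition–invariant pair* [22] consists of a scheduler, which uses the current data to select the copies that move next, and an inductive invariant for the resulting program. Let $\mathtt{chk}$ be the additive loop that executes $(t,u,v):=(t-1,u-a,v-b)$ while $t\ge1$ and exits when $t=0$. Take three copies with common parameters $a,b\ge1$, and the property

$$t_1,t_2\ge1\wedge t_3=t_1\wedge v_1=u_1+u_2\wedge v_2=u_1\implies\bigvee_i\,(u_i'\ne0\vee v_i'\ne0). \tag{golden}$$

A violation gives $t_1b=(t_1+t_2)a$ and $t_2b=t_1a$, which makes $b/a$ the golden ratio.

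**Proposition 5.3 (Separation).** *The property (golden) has a composition–invariant pair in LIA, but no reduction has a linear proof of it.*

The scheduler runs Euclid's algorithm on the remaining depths. In every round it tests an instance of distributivity, and it switches to the alignment for that law only if the test fails. In this way it uses one lemma unboundedly often.

### 5.3 Discussion and Limitations

**Complexity.** The algorithm of Theorem 4.4 runs two searches side by side. We give no bound on its running time and have not implemented it.

**Lex reductions.** The phases of our reductions depend on the whole depth vector. We do not claim that they are lex reductions in the sense of [7], or that provability within that smaller family is decidable.

**Program class.** Theorems 3.7 and 4.4 do not cover branching recursive cases, several recursive calls, non-convex guards, or arrays.

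## 6 Related Work

The closest work is that of Cheng and Farzan [7], from which we take the framework, the examples, and the two operations behind Definition 3.1.

**Searching for Alignments.** Farzan and Vandikas [12] decide whether a given proof covers a sleep-set reduction, and show that the question is undecidable for arbitrary reductions of general programs. Shemer et al. [22] infer semantic alignments over a given finite set of predicates and observe that unrestricted LIA inference is undecidable. They also give an example where a semantic composition succeeds and a control-based one fails. Proposition 5.3 excludes every reduction, even with the additions of Corollary 3.8. Alignment completeness [19] compares relational logics with classes of products, and [11] develops a logic for composing hypersafety lemmas. Neither determines which properties have linear proofs. The existence of semilinear invariants has been studied for single programs [13].

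**Weak Arithmetic.** Nonstandard models have long been used to show unprovability, for open induction [23], for Floyd–Hoare logic [1, 10], and for automated induction [15]. Our argument follows this tradition. Lemma 3.5 is a nonassociative counterpart of Wilkie's extension of $\mathbb Z$-rings to models of open induction [25], and the countermodel for (golden) is in the style of [23]. With commutativity and associativity added, the Diophantine question is Shepherdson's problem, which our results do not address. Jeřábek [16] discusses that problem and proves decidability for Robinson's arithmetic. Kincaid, Koh and Zhu [17] design another weak theory, with commutative multiplication, for use in program analysis. Our sign conditions are noncommutative versions of the linearized products of inequalities used in optimization [24] and in SMT solving [8].

## A Proofs

### A.1 Provability and Weak Rings

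**Proof of Lemma 3.4.** Call an integer vector *small* if its entries lie in $[-N,N]$. Classify $T\in\mathbb N^k$ by its residues modulo $N!$ and by the truth values of $\ell^\top(1,T)\ge0$ for all small $\ell$. Decompose each class into linear sets, and take one scheme for each linear set.

Fix such a scheme, with base $u$ and speeds $w_1,\dots,w_h$. Then $N!$ divides every $w_j$. If a small $\ell$ satisfies $\ell^\top(1,T)\ge0$ at one point of the linear set, then it does so at all of its points, and hence
$$\ell^\top(1,u)\ge0\qquad\text{and}\qquad\ell^\top(0,w_j)\ge0\ \text{ for all }j. \tag{1}$$

*Wrapping a run.* Suppose that $\mathsf{Run}(Z,\tilde x,\tilde x')$ holds, that $\mathsf{down}(w)$ leads from $x$ to $\tilde x$, and that $\mathsf{up}(w)$ leads from $\tilde x'$ to $x'$. We claim $\mathsf{Run}(Z',x,x')$, where $Z_0'=Z_0$ and $Z_i'=Z_i+w_iZ_0$.

Keep the same $y,y'$. Additive steps preserve their increments, so $\tilde x_i=x_i+w_i\delta_i$ and $x_i'=\tilde x_i'+w_i\varepsilon_i$. This gives (R1). If $w_i=0$, nothing else changes. If $w_i>0$, the first new call gives $G_i(x_i)$ and the last new return gives $H_i(x_i'-\varepsilon_i)$. The other two guards of (R3) are inherited if the old depth was positive. If it was zero, then by (R2) they are the guards of the last new call and the first new return.

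*Summaries.* For a row vector $\pi$, let $K(Z_0,\pi)$ state that $b^\top Z_0\ge0$ implies $b^\top\pi\ge0$ for all small $b$. The vector $\pi$ stands for $Z_0$ times the number of rounds of a phase. The formula $K$ holds for $\pi=0$, is preserved by $\pi\mapsto\pi+Z_0$, and implies that entry $0$ of $\pi$ is nonnegative. For $1\le j\le h+1$, define
$$S_{X_j}(x,x')\;=\;\exists Z,\pi_j,\dots,\pi_h.\ \ \mathsf{Run}(Z,x,x')\wedge\bigwedge_{l\ge j}K(Z_0,\pi_l)\wedge\bigwedge_{i\ge1}Z_i=\sum_{l\ge j}w_{li}\pi_l.$$
For the production of $X_{h+1}$, take $y=x$ and $y'=x'$. For $X_j\to X_{j+1}$, take $\pi_j=0$. For the recursive production of $X_j$, wrap the run and replace $\pi_j$ by $\pi_j+Z_0$.

It remains to justify $S_{X_0}=\Phi$. Wrapping with $u$ gives $\mathsf{Run}(Z,x,x')$ with $Z_i=u_iZ_0+\sum_lw_{li}\pi_l$. The depth vector of $Z$ lies in the linear set of the scheme. So if $\ell,b$ are small and $\alpha(\ell),\beta(b)\ge0$, then (1) and $K$ give
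$$\langle\ell,b\rangle=\big(\ell^\top(1,u)\big)\beta(b)+\sum_l\big(\ell^\top(0,w_l)\big)\big(b^\top\pi_l\big)\ge0.$$
Moreover, $Z_i\equiv u_iZ_0$ and $T_i\equiv u_i$ modulo $N!$. Thus $\mathsf{Con}_N(Z)$ holds, and the hypothesis gives $\Phi(x,x')$. ∎

**Proof of Lemma 3.5.** Let $\Omega$ be a nonprincipal ultrapower, indexed by $\mathbb N$, of the ordered ring $\mathbb Z$. It is $\aleph_1$-saturated: a countable set of first-order conditions with parameters, in countably many unknowns, has a solution whenever each finite subset does. In particular, $\mathsf{Bad}$ has a solution in $\Omega$ with a consistent table $Z$.

A *partial product* is a biadditive map $\mu:A\times B\to\Omega$, where $A,B$ are countable subgroups of $\Omega$ containing $1$, such that:

- $\mu(1,b)=b$ and $\mu(a,1)=a$;
- $\mu(a,b)\ge0$ for $a,b\ge0$;
- $\mu(a,b)\equiv ab\pmod q$ for every positive integer $q$, where $ab$ is the product of $\Omega$.

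Start with $\mu(\alpha(\ell),\beta(b))=\langle\ell,b\rangle$ for integer vectors $\ell,b$. This is well defined. Indeed, if $\alpha(\ell)=0$, apply consistency to $\pm\ell$ and to whichever of $\pm b$ has $\beta\ge0$; this gives $\langle\ell,b\rangle=0$. The case $\beta(b)=0$ is symmetric. We extend $\mu$ in three ways.

*Step 1: purification.* Enlarge $A$ to $\{a\in\Omega: qa\in A\text{ for some integer }q\ge1\}$, and put $\mu(a,b)=\mu(qa,b)/q$. The congruence modulo $q$ shows that this value lies in $\Omega$. The congruence modulo $qq'$ gives the new congruence modulo $q'$. We call the resulting group *pure*, and assume in Steps 2 and 3 that $A$ is pure.

*Filling a gap.* A *gap* is a partition of $A$ into a nonempty lower set $A^-$ and a possibly empty upper set $A^+$, both closed under $\pm1$. Suppose that a homomorphism $h:B\to\Omega$ satisfies
$$h(b)\equiv h(1)b\pmod q\quad\text{for all }b,q,\qquad\quad\begin{aligned}h(b)&\ge\mu(t,b)&&\text{for }t\in A^-,\ b\ge0,\\ h(b)&\le\mu(t,b)&&\text{for }t\in A^+,\ b\ge0.\end{aligned} \tag{2}$$
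Then $c=h(1)$ lies strictly between $A^-$ and $A^+$. By purity the sum $A+\mathbb Zc$ is direct, so we may put $\mu(a+nc,b)=\mu(a,b)+nh(b)$.

This is a partial product, and only positivity needs checking. Let $a+nc\ge0$ and $b\ge0$. If $n>0$, take $t=\lceil -a/n\rceil\in A^-$. If $n<0$, take $t=\lfloor a/|n|\rfloor\in A^+$. In both cases $\mu(a,b)+nh(b)\ge\mu(a+nt,b)\ge0$.

By saturation it suffices to solve each finite part of (2) and of the additivity conditions on $h$. Such a part involves one modulus $q$, finitely many elements of $A$, a finitely generated subgroup $B_0\ni1$ of $B$, and a finite set $F$ of positive elements of $B_0$.

*Step 2: adding a prescribed $c>0$ to $A$.* If $c\notin A$, it determines a gap, and we also require $h(1)=c$. Choose $t^-\in A^-$ above all mentioned elements of $A^-$, with $t^-\equiv c\pmod q$.

There is a homomorphism $\theta:B_0\to\mathbb Z$ with $\theta(1)=1$ and $\theta\ge0$ on $F$. Indeed, these are finitely many linear conditions on the images of a basis of $B_0$. They are solvable in $\Omega$, and hence in $\mathbb Z$. For $b\in F$ we have $\theta(b)\le b$, since either $b$ is infinite or $\theta(b)=b$. Put
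$$h(b)=\mu(t^-,b)+\theta(b)(c-t^-).$$
Then $h(1)=c$, and the congruence and the lower bounds hold. For $t\in A^+$ and $b\in F$, the upper bound follows from
$$\theta(b)(c-t^-)\le\mu(t-t^-,\theta(b))\le\mu(t-t^-,b).$$

*Step 3: adding a quotient.* Let $0\le a\in A$, and let $d\in B$ be positive and infinite. Suppose no $t\in A$ satisfies $\mu(t,d)\le a<\mu(t+1,d)$. Then $A^-=\{t:\mu(t,d)\le a\}$ defines a gap, with $0\in A^-$ and $a+1\in A^+$. We also require $a-d<h(d)\le a$, which makes $h(1)$ the desired quotient.

Assume $d\in F$ and fix a basis of $B_0$. Let the integer $C$ be $q$ times the largest $1$-norm of the coordinate vector of an element of $F$. Choose $t^-\in A^-$ at least $C$ above all mentioned elements of $A^-$, and $t^+\in A^+$ at least $C$ below all mentioned elements of $A^+$. Since $t^-+C\in A^-$,
$$\mu(t^-,d)\le a-C<\mu(t^+,d).$$
Hence some convex combination $g$ of $\mu(t^-,\cdot)$ and $\mu(t^+,\cdot)$, with coefficients in the fraction field of $\Omega$, satisfies $g(d)=a-C$.

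Define $h$ by rounding the values of $g$ on the basis down to multiples of $q$. All values of $h$ are then divisible by $q$, so the congruence holds. Also $|h-g|\le C$ on $F$. For $b\in F$ and a mentioned $t\in A^-$,
$$h(b)\ge\mu(t^-,b)-C\ge\mu(t,b)+Cb-C\ge\mu(t,b),$$
and the upper bounds are symmetric. Finally, $a-2C\le h(d)\le a$ and $2C<d$.

*The limit.* Steps 1 and 2 apply to $B$ by symmetry. Perform countably many steps, so that both groups are purified infinitely often, every element or value that appears is eventually added to both groups, and every pair $(a,d)$ is eventually treated by Step 3.

The union $M$ is a pure subgroup of $\Omega$ containing $1$. It is therefore a $\mathbb Z$-group, and by quantifier elimination it agrees with $\Omega$ on LIA formulas. With the product $\mu$, it is a weak ring containing a counterexample. Division by ordinary integers exists in every $\mathbb Z$-group. For $a<0$, divide $a+\mu(|a|,d)\ge0$ by $d$ and subtract $|a|$ from the quotient. So $M$ is Euclidean. ∎

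**Proof of Lemma 3.6.** Let $M$ be a Euclidean weak ring.

*Induction along lines.* For an LIA formula $\psi$ and vectors $z,v$ over $M$, the set $\{t:\psi(z+t\cdot v)\}$ is LIA-definable with parameters. By quantifier elimination it suffices to check atoms. For $d>0$, the condition $t\cdot d\le a$ says that $t$ is at most the quotient of $a$ by $d$. Other inequalities reduce to this one by negation, or do not depend on $t$. The residue of $t\cdot d$ modulo $q$ depends only on that of $t$. Hence induction on $t$ is valid for such sets.

*Flattening the proof.* Let $\Gamma$ be a linear proof whose language contains a reduction. Intersect it with the regular shuffle of the languages $c_i^*e_ir_i^*$. The usual product construction gives a linear proof again, when each new nonterminal keeps the summary of the old one.

Write $\Psi$ for the vector of letter counts. We use Parikh's theorem in the form given by its proof [21]. There are finitely many derivation trees $\tau$, each with finitely many *pumps* $X\Rightarrow^*fXf'$ whose nonterminal occurs in $\tau$, such that $\Psi(L(\Gamma))$ is the union of the linear sets $\Psi(\tau)+\sum\mathbb N\,\Psi(ff')$. Attach each pump to a node of $\tau$ with its label, in a fixed order. Inserting the $j$th pump $\lambda_j$ times gives a word $W(\lambda)\in L(\Gamma)$. This word is a fixed sequence of *blocks*, each of which is a letter of $\tau$ or a power of one half of a pump.

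Every $W(\lambda)$ lies in the regular shuffle. So $e_i$ occurs once, as a letter of $\tau$. No block to its left contains $r_i$, and no block to its right contains $c_i$.

*Replaying the proof.* Suppose there is a counterexample over $M$, with depths $T_i$. Over $\mathbb Z$, every vector with equally many $c_i$ and $r_i$ and exactly one $e_i$, for each $i$, lies in one of the linear sets. By transfer, there are a tree $\tau$ and multiplicities $\lambda\ge0$ in $M$ for which the blocks contain $T_i$ letters $c_i$ and $T_i$ letters $r_i$.

A *position* is a vector $p$ over $M$ that counts the letters to the left. A block $f^{\lambda_j}$ that starts at $p$ ends at $p+\lambda_j\Psi(f)$. It contains the positions $p+t\Psi(f)+\Psi(f_0)$, for $0\le t<\lambda_j$ and prefixes $f_0$ of $f$. Assign to each position the state $\sigma(p)$ with components
$$\sigma_i(p)=\begin{cases}x_i+p(c_i)\cdot\delta_i&\text{if }p(e_i)=0,\\ y_i'+p(r_i)\cdot\varepsilon_i&\text{if }p(e_i)=1.\end{cases}$$

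Two consecutive positions separated by a letter $a$ have states related by $[\![a]\!]$:

- For $a=e_i$, we have $p(c_i)=T_i$ and $p(r_i)=0$, so (R1) applies.
- For $a=c_i$, we have $0\le p(c_i)<T_i$. The linear part of the increment map annihilates $\delta_i$, so the increment at $x_i+t\cdot\delta_i$ is still $\delta_i$. Each inequality of the guard is monotone in $t$, and by (R3) it holds at $t=0$ and $t=T_i-1$.
- The case $a=r_i$ is the same.

We show, from the leaves up, that a node labelled $X$ that spans positions $p$ to $p'$ satisfies $S_X(\sigma(p),\sigma(p'))$. For a production of $\tau$, this follows by transfer of its inclusion. For a pump, transfer gives $[\![f]\!];S_X;[\![f']\!]\subseteq S_X$. Hence the statement
$$S_X\big(\sigma(p-t\Psi(f)),\ \sigma(p'+t\Psi(f'))\big)$$
passes from $t$ to $t+1$ for $0\le t<\lambda_j$. By biadditivity it has the form $\psi(z+t\cdot v)$, so induction along lines carries it from $t=0$ to $t=\lambda_j$.

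At the root we obtain $\Phi(x,x')$, a contradiction. ∎

*Remark.* The lemma also holds when $c,e,r$ are split into sequences of LIA statements that can be interleaved separately. A pump then advances each component by whole iterations. The intermediate states can be chosen as LIA-definable functions of the states above, so the induction formula keeps its form.

**Proof of Theorem 3.7.** Lemma 3.4 gives $4\Rightarrow2$, and $2\Rightarrow1$ is trivial. If 4 fails, Lemma 3.5 gives a counterexample over a Euclidean weak ring. Then 3 fails, and 1 fails by Lemma 3.6. Finally, a counterexample over a weak ring satisfies $\mathsf{Bad}\wedge\mathsf{Con}_N$ for all $N$, so $4\Rightarrow3$ by transfer. ∎

**Proof of Corollary 3.8.** A counterexample over a weak ring extends to the additional runs, since $\mathtt{mult}(a,b)$ with $a\ge0$ executes with depth $a$ and result $a\cdot b$. By Theorem 3.7, the extended tuple satisfies each provable specification. By transfer it satisfies $\Phi$, a contradiction. So condition 3 holds. ∎

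**Proof of Corollary 3.9.** An identity of the free unital nonassociative ring holds in every weak ring.

Conversely, let $M$ consist of the elements with integer constant term in the free unital nonassociative $\mathbb Q$-algebra on the variables. Order monomials by degree. Within one degree, order variables by index and products $uv$ lexicographically by $(u,v)$. Multiplication on either side is strictly monotone on monomials, so leading terms multiply. Ordered by the sign of the leading coefficient, $M$ is thus a weak ring. It contains the free ring and its generators are positive, so they give a counterexample to any other identity. ∎

### A.2 Deciding Provability

**Proof of Lemma 4.2.** By Theorem 3.7, compactness and transfer, an instance is unprovable exactly when $\mathsf{Bad}$ has a solution with a consistent table in some $\mathbb Z$-group.

*From a solution to a shape.* Choose a disjunct that the solution satisfies, and compare forms by their values at the solution. Let $V_{-1}$ be the space of forms with value zero. Then $V/V_{-1}$ is a finite-dimensional ordered $\mathbb Q$-space. Its convex subspaces give the chain $V_j$, and $V_0=V_{-1}\oplus\mathbb Q\mathbf 1$ because the finite elements of a $\mathbb Z$-group are integers.

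Each $V_j/V_{j-1}$ is Archimedean, so Hölder's theorem gives an order embedding $\lambda_j$ into $\mathbb R$. We normalize $\lambda_0(\mathbf 1)=1$. This gives (S3)(i). Condition (S1) follows from consistency as in the proof of Lemma 3.5. The residues of the solution modulo all $q$ form a point $\zeta$ that satisfies (S2).

For (S3)(ii), choose integer vectors $\ell_0\in A_i\setminus A_{i-1}$ and $b_0\in B_j\setminus B_{j-1}$ with $\alpha(\ell_0),\beta(b_0)\ge1$. Consistency makes $\langle\cdot,\cdot\rangle$ monotone in each argument when the other has nonnegative value. In particular, $\langle\ell_0,b_0\rangle\ge1$. Define $l$ by $\langle\ell_0,b_0\rangle\in V_l\setminus V_{l-1}$.

Let $\ell\in A_i$ and $b\in B_j$ satisfy $\alpha(\ell),\beta(b)\ge0$, and put
$$\rho=\frac{\lambda_i(\alpha(\ell))}{\lambda_i(\alpha(\ell_0))},\qquad\rho'=\frac{\lambda_j(\beta(b))}{\lambda_j(\beta(b_0))}.$$
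For rationals $s>\rho$ and $s'>\rho'$, monotonicity gives $0\le\langle\ell,b\rangle\le ss'\langle\ell_0,b_0\rangle$. Hence $\langle\ell,b\rangle\in V_l$. If $\rho,\rho'>0$, positive rationals below them give the matching lower bounds; otherwise the lower bound $0$ suffices. Therefore $\lambda_l\langle\ell,b\rangle=\rho\rho'\lambda_l\langle\ell_0,b_0\rangle$. Bilinearity extends this to all signs, which proves (ii).

*From a shape to a solution.* Order $V/V_{-1}$ by giving $f\in V_j\setminus V_{j-1}$ the sign of $\lambda_j(f)$. Evaluation at $\zeta$ is a $\mathbb Q$-linear map $V/V_{-1}\to\widehat{\mathbb Z}\otimes\mathbb Q$. Let $M$ be the preimage of $\widehat{\mathbb Z}$.

Since $\mathbb Q\mathbf 1$ is convex and $\mathbb Q\cap\widehat{\mathbb Z}=\mathbb Z$, the least positive element of $M$ is $\mathbf 1$. An element is divisible by $q$ in $M$ exactly when its value is divisible by $q$ in $\widehat{\mathbb Z}$, and $\widehat{\mathbb Z}/q\widehat{\mathbb Z}=\mathbb Z/q\mathbb Z$. So $M$ is a $\mathbb Z$-group.

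The classes of the coordinate forms lie in $M$. They satisfy the disjunct by (S2) and (S3)(i). Their table satisfies the congruences of Definition 3.3 by (S2). It satisfies the sign conditions by (S1) when a factor is zero, and by (S3)(ii) when both are positive. ∎

**Proof of Lemma 4.3.** The three conditions can be tested separately. Condition (S1) is linear algebra over $\mathbb Q$.

After introducing variables for quotients, (S2) asks whether a finite system of integer polynomial equations is solvable in $\mathbb Z_p$ for every prime $p$. This is decidable by Ax's theorem [2].

For (S3), represent $\lambda_j$ by its values on a basis of $V_j/V_{j-1}$, and call these coordinates a *block*. The normalization and conditions (i) and (ii), checked on bases, define a semialgebraic set over $\mathbb Q$. The kernel condition asks for a point of this set whose coordinates within each block are linearly independent over $\mathbb Q$. That is, the point must avoid countably many rational hyperplanes.

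A semialgebraic set can be effectively partitioned into finitely many connected semialgebraic analytic manifolds [5]. If one of them, $C$, is covered by the hyperplanes, then by Baire's theorem one hyperplane contains a nonempty open subset of $C$. By analyticity, that hyperplane contains all of $C$.

It therefore suffices to test, for each $C$ and each block, whether a nonzero rational form in that block vanishes on $C$. The real forms with this property make up a subspace that is first-order definable over the reals. We can thus compute linear equations for it with real algebraic coefficients. Expanding these in a basis of their number field reduces the test to linear algebra over $\mathbb Q$. ∎

**Proof of Theorem 4.4.** Search in parallel for an $N$ such that $\mathsf{Bad}\wedge\mathsf{Con}_N$ is unsatisfiable, and for a realizable shape. Shapes are enumerable, and both tests are decidable. By Theorem 3.7 and Lemma 4.2, exactly one search succeeds. If it is the first, Lemma 3.4 constructs the reduction and its proof.

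For the second claim, write a Diophantine equation over $\mathbb N$ as a system of linear equations and equations $ab=p$. Use one copy of $\mathtt{mult}$ for each product, and let $\Phi$ state that their inputs and outputs do not extend to a solution. Then $\Phi$ is valid exactly when the equation is unsolvable, which is undecidable [18]. ∎

### A.3 Quadratic Growth and Semantic Alignments

In $\mathtt{mult}$, $\mathtt{tri}$ and $\mathtt{sq}$, the depth of a feasible run equals the initial value of $a$. It therefore suffices to give schemes that cover the depth vectors allowed by the precondition. The remaining vectors can be covered by arbitrary schemes, whose summaries only record the counters.

**Proof of Proposition 5.1.** Number the runs $\mathtt{tri}(m+n,b)$, $\mathtt{tri}(m,b)$, $\mathtt{mult}(m,b)$, $\mathtt{tri}(n,b)$ and $\mathtt{mult}(n,z)$ from 1 to 5. Take base $0$, outer speed $(1,0,0,1,1)$ and inner speed $(1,1,1,0,0)$. The summaries state that parameters are unchanged. When the first four runs share $b$, they also assert the following about the final state:

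- inner phase: $p_1=p_2=p_3$, $\ s_1=s_2$, and $p_4=s_4=p_5=0$;
- outer phase: if $z=p_3$, then $p_1=p_3+p_4$ and $s_1=s_2+s_4+p_5$.

The first assertion holds after the base cases and implies the second. Each is preserved by a round of its phase, and the second implies the property.

Write $*$ for $\mathtt{mult}$. Exchanging $m$ and $n$ gives $n*(m*b)=m*(n*b)$. With $b=1$ this is commutativity. Then $(m*n)*b=b*(m*n)=m*(b*n)=m*(n*b)$. ∎

**Proof of Theorem 5.2.** *A bounded system.* We first pass to homogeneous equations by a known device (see [18]). Homogenize $F(\xi_1,\dots,\xi_r)$ with a variable $\xi_0$, and add the equations
$$\chi^2-2\chi'^2=\xi_0^2,\qquad\chi^2=\xi_1^2+\dots+\xi_r^2+\omega_1^2+\dots+\omega_4^2.$$
A rational solution with $\xi_0=0$ is zero. A rational zero of $F$ extends to a solution with $\xi_0=1$, by Pell's equation and the four-square theorem.

Add an equation stating that some variable is $\pm1$, and introduce variables for monomials to reduce all degrees to at most two. The resulting system $E(\xi)$ has a rational solution exactly when $F$ has a rational zero. In that case, scaling the homogeneous solution gives one with all coordinates in $[-1,1]$.

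*The variety.* Homogenize $E$ to degree two with a variable $\eta$, and add the equation $(\eta-\sigma)(\eta+\sigma-2)=0$. The resulting variety $\mathcal V$, in coordinates $(\sigma,\eta,\xi)$, contains $(0,0,0)$ and $(2,0,0)$. Its points with $\sigma=1$ are the points $(1,1,\xi)$ with $E(\xi)$. The lines joining such a point to $(0,0,0)$ and to $(2,0,0)$ lie in $\mathcal V$.

Write $y=(\eta,\xi)$. Embed the space by the coordinates $t_g=3\sigma+g(y)$, where $g$ ranges over the forms $0$, $y_i$, and $y_i+y_j$ for $i\le j$. The $t_g$ span all linear forms, and their squares span all quadratic forms. So the image of $\mathcal V$ is defined by finitely many equations $Q(t,1)=0$, where
$$Q(t,n)=\sum_g\big(q_gt_g^2+q_g't_gn\big)$$
has integer coefficients. The point $(2,0,0)$ maps to $\mathbf 6=(6,\dots,6)$.

*The instance.* Take one copy of $\mathtt{sq}$ for each $g$. The precondition says that all copies share $n\ge0$, and that $a_g=6n$ and $t_g=0$. The values $p_g,s_g$ are arbitrary. The postcondition says that each $L_Q=\sum_g(q_gs_g+q_g'p_g)$ has its initial value. When the numbers of returns so far are $t$, the value of $L_Q$ has increased by $Q(t,n)$. Since $Q(n\mathbf 6,n)=0$, the specification is valid.

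*From a zero to a proof.* Let $v$ be the image of $(1,1,\xi)$ for a rational solution $\xi$ with coordinates in $[-1,1]$, and let $v'=\mathbf 6-v$. Both vectors are positive. They are linearly independent, since their coordinates for $g=0$ and $g=\eta$ are $(3,4)$ and $(3,2)$. Let $D$ be a common denominator. For $0\le\rho<D$, take the scheme with base $\rho\mathbf 6$, outer speed $Dv'$ and inner speed $Dv$.

The polynomial $Q(\cdot,n-\rho)$ vanishes on the lines $\mathbb Rv$ and $(n-\rho)v+\mathbb Rv'$. On both lines, $Q(t,n)$ therefore equals the linear expression $\rho\sum_gq_g't_g$.

The summaries existentially quantify the numbers of rounds, and record $a,n,t$ exactly. They assert that $L_Q$ has increased by this linear expression, provided that the copies share $n$ and that $t$ was initially zero. The outer summary asserts this only when the inner phase had $(n-\rho)/D$ rounds. These summaries are inductive. Under the precondition, linear independence forces both phases to have $(n-\rho)/D$ rounds. The remaining $6\rho$ returns of each copy then bring the increase to $Q(n\mathbf 6,n)=0$.

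*From a proof to a zero.* Take trees and pumps as in the proof of Lemma 3.6. In a pump $X\Rightarrow^*fXf'$ of our VPG, the word $f$ contains no return. Otherwise it would contain the matching call of the same component, and $ff$ would place a call after a return of that component.

One tree produces the depth vector $n\mathbf 6$ for infinitely many $n$. By Dickson's lemma, there are affine functions $n(j)$ and $\lambda(j)$ of $j\in\mathbb N$, with $n$ strictly increasing, such that $W(\lambda(j))$ has depth vector $n(j)\mathbf 6$.

Fix a pump, and consider the node $X$ that has $\theta$ copies of this pump below it. The values of $a,n,t$ at both ends of its factor are affine in $(j,\theta)$. Let $\Delta(j,\theta)$ be the increase of $L_Q$ across the factor in the real execution.

Every pair $(z,z')\in S_X$ with these values of $a,n,t$ satisfies $L_Q(z')-L_Q(z)=\Delta(j,\theta)$. To see this, choose the initial $p,s$ so that the prefix leads to $z$, and execute the suffix from $z'$. The prefix and suffix change $L_Q$ as in the real execution, and the proof guarantees that the total change is zero. The real execution supplies at least one such pair. So $\Delta$ is an LIA-definable function, and hence $\Delta=O(j)$.

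Since $f$ does not change $L_Q$, the change along $f'^{\,\theta}$ is $\Delta(j,\theta)-\Delta(j,0)=O(j)$. A single letter also changes $L_Q$ by $O(j)$, and the number of blocks is fixed. Thus $Q(t,n(j))=O(j)$ throughout $W(\lambda(j))$.

As $j\to\infty$, the paths traced by $t/n(j)$ converge to a polygonal path from $0$ to $\mathbf 6$ with rational vertices. Every $Q(\cdot,1)$ vanishes on it, so it lies in the image of $\mathcal V$. Its first point with $\sigma=1$ is rational and gives a solution of $E$. ∎

**Proof of Proposition 5.3.** Let $\varphi$ be the golden ratio. The ring $\mathbb Z+X\mathbb R[X]$, ordered by leading coefficients, is a weak ring. In it, the values $a=t_2=X$, $\ b=t_1=t_3=\varphi X$, $\ u_i=t_ia$ and $v_i=t_ib$ form a counterexample. By Theorem 3.7, no reduction has a linear proof.

For the semantic alignment, write $R_i=(t_i,u_i,v_i)$. Call $(i,j)$ a *golden pair* if $v_i=u_i+u_j$ and $v_j=u_i$. The invariant states that the copies share $a,b\ge1$, that all $t_i\ge0$, and that one of the following holds for some permutation $(i,j,l)$ of $(1,2,3)$. The scheduler follows the first case that applies.

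| | Condition | Copies that move |
|---|---|---|
| (A) | $u_i<t_i$ | any unfinished copy |
| (B) | $t_i\le t_j$ and $v_i>v_j$ | $i$ and $j$ if $t_i>0$; otherwise any unfinished copy |
| (C) | $t_i=t_j+t_l$ and $R_i\ne R_j+R_l$ | $i$ and one unfinished copy among $j,l$ |
| (D) | $(i,j)$ is golden, $t_i>t_j\ge1$, and $t_l>t_i-t_j$ | $l$ |

Each of (A), (B) and (C) is preserved by its move. A golden pair $(i,j)$ with $t_j\ge1$ and $t_i\le t_j$ satisfies (A) or (B), because $v_i-v_j=u_j$. It follows that the precondition implies the invariant.

If the move in (D) falsifies (D), then afterwards $t_l=t_i-t_j\ge1$. Either (C) holds, or $R_l=R_i-R_j$. In the latter case $v_j=u_j+u_l$ and $v_l=u_j$, so $(j,l)$ is golden. If $t_j\le t_l$, then (A) or (B) holds. Otherwise (D) holds for $(j,l,i)$.

The invariant is therefore inductive. None of the four cases allows $R_1=R_2=R_3=0$, so the postcondition holds on termination. ∎
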